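# Near-Optimal Eviction and Retention Policies for Finite Flash Caches under Poisson Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flash cache can reduce its wear by writing files with limited retention times. Files then leave by expiry as well as by eviction. For unit-size files, independent Poisson requests and exponential retention times, Shukla and Abouzeid state that it is optimal to evict the file with the least product of popularity and miss cost. They leave open the joint optimization of retention and eviction.

We show that their rule is not optimal in general: its worst-case ratio in long-run average cost is exactly 2 for every cache size. We prove that it is optimal under an explicit condition on the files. For every instance of their eviction problem and every fixed $\epsilon>0$, we compute in polynomial time a policy whose average cost is within $1+\epsilon$ of optimal. We obtain the same guarantee for the joint problem with polynomial damage, against all online policies and all retention distributions. The joint algorithm is polynomial when $1/\epsilon$, the degree of the damage function and the ratio between fetch delays are bounded. Neither policy uses extra cache space.

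## I. Introduction

The wear that a write causes to flash memory grows with the time for which the data must be retained. A flash cache therefore decides both how long to retain each file and which file to give up when space runs out. The two decisions interact, because a file that is about to expire is worth little even if it is popular.

Shukla and Abouzeid [1] (see also the journal version [2]) make these decisions one after the other. They first choose exponential retention times for a cache of unlimited size, and then model eviction from a finite cache as a Markov decision process (MDP). Their main theorem [1, Theorem 2] states that it is optimal to evict the file $u$ minimizing $p_uc(u)$, its request probability times its miss cost. We call this the *popularity–cost (PC) rule*. Bahat and Makowski [3] proved it optimal when files never expire. Optimizing jointly over retention distributions and evictions is posed in [1] as an open problem. We know of no later solution to either problem under a hard capacity constraint.

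Our first contribution (Section III) corrects the eviction theorem. It fails already for two files with equal costs, and the worst-case ratio of the PC rule is exactly 2. We give a condition under which the rule is optimal for every horizon. For files with equal costs or equal expiry rates, among other cases, we determine exactly when one file can always be kept in preference to another.

Our second contribution (Section IV) treats arbitrary request rates, expiry rates, costs and cache sizes. For each fixed $\epsilon$ we compute, in polynomial time, an eviction policy whose average cost is within $1+\epsilon$ of optimal. The error is relative to the optimal cost, however small that cost is.

Our third contribution (Section V) solves the joint problem to within $1+\epsilon$ in average delay plus damage. The benchmark may choose a new retention distribution at every write, using the whole past. For fixed $\epsilon$ and a damage polynomial of fixed degree, the algorithm is polynomial if the fetch delays are within a constant factor of one another. This includes the equal delays used in the experiments of [1]. For arbitrary delays we also give a simple policy that uses $k$ spare slots, meets a hard bound on average delay, and exceeds the optimal damage by a factor $1+O(1/k)$ for fixed degree.

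## II. Preliminaries

This section fixes the two models and places them next to related work.

### A. Model assumptions

*1) Cache-level assumptions.* There are $M$ unit-size files and an initially empty cache with $B$ slots, where $1\le B<M$. Requests for the files form independent Poisson processes with rates $\lambda_i>0$. A file can be written only at a miss on that file. A policy may randomize, use the past, decline to write, and evict at any time. It does not see future requests.

*2) Device-level assumptions.* We study two models.

- In the **fixed-retention model**, file $i$ has an independent Poisson expiry clock of rate $\mu_i>0$. When the clock rings, the file is removed if it is stored. Rings are not known in advance, and a policy can simulate the clock of an absent file. This is the MDP of [1, Section V].
- In the **joint model**, the policy chooses a retention time $R$ at each write, possibly at random, and pays the damage
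$$f(R)=\sum_{l=1}^n a_lR^l,\qquad a_l\ge0,\quad a_n>0,\quad n\ge2.$$
The copy expires after time $R$ unless it is evicted earlier. Damage is not refunded.

The function $f$ is convex, $f(R)/R$ is increasing, and $f(tR)\le t^nf(R)$ for $t\ge1$.

### B. Cost of a policy

A miss on file $i$ costs $c_i>0$. In the fixed-retention model this is the only charge, and [1] takes it to include the retention cost. In the joint model it is the fetch delay, and damage is charged separately.

The *cost* of a policy is the upper limit of its expected charge per unit time. We write $J^*$ for the infimum over policies. The *occupancy* $x_i$ is the expected fraction of time for which file $i$ is stored.

Put $w_i=\lambda_ic_i$ and number the files so that $w_1\ge\dots\ge w_M$. An absent file incurs cost at rate $w_i$. At least $M-B$ files are always absent, so in both models
$$J^*\ge\sum_{i>B}w_i.\tag{1}$$
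Running times refer to rational input of bit length $I$.

### C. Finite flash caches vs. TTL caches and loss systems

Optimization of time-to-live (TTL) caches usually constrains only the average occupancy [4]. We use this relaxation as a lower bound.

A cache that never evicts is a loss system. Levi and Radovanović [5] derive admission policies for loss systems from such a relaxation. Aminian, Niazadeh and Nuti [6] use product-form distributions with prescribed marginals and obtain a fraction $1-\sqrt{2/(\pi B)}+O(1/B)$ of the optimal reward. Our blocking policies follow these works, and Theorem 5 uses the maximum-entropy construction of [6]. A guarantee on reward does not give a comparable ratio on miss cost, which can be a tiny fraction of the reward. Chawla and Christou [7] do bound miss cost under Poisson requests, obtaining constant ratios against the offline optimum with predictions and without expiry.

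Rounding a relaxation in one regime and solving a dynamic program in the other is an idea used by Anari et al. [8]. Here the second regime includes arbitrarily large caches, and most of our work goes into shrinking its state space. Conditions for preferring one class in a two-class loss system appear in [9], [10]. They are the closest analogues of Theorem 2 that we know.

### D. Summary of prior results used

**Fact 1** ([11, Chapters 8–9]). Suppose a finite MDP has a state that is reachable from every state under every stationary policy. Then the average-cost optimality equation has a solution, and linear programming finds an optimal stationary policy. If that state also has a self-loop under every policy, the horizon-$T$ values minus $T$ times the optimal average cost converge to a solution of the equation.

A *blocking policy* with $C$ slots never evicts. At a miss on $i$ with a slot free, it writes $i$ with probability $s_i$, using i.i.d. retention times of mean $R_i$. Its *loads* are $\rho_i=s_i\lambda_iR_i$.

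**Fact 2** (generalized Engset formula [12], [13]). Under a blocking policy, the long-run fraction of time with cache contents $S$, where $|S|\le C$, is proportional to $\prod_{i\in S}\rho_i$.

## III. Flash-aware Eviction by a Fixed Ranking

In this section and the next we work in the fixed-retention model. We begin with what the PC rule does and does not achieve.

### A. Markov decision process

A policy is *lazy* if it adds the requested file at every miss and drops a file only on *overflow*, that is, when this would leave $B+1$ files. The dropped file may be the requested one. These are the policies of [1], and the PC rule drops the file of largest index.

Any policy can be made lazy at no extra cost. Simulate it, keep a superset of its cache, and on overflow drop a file that the simulation does not hold.

Scale time so that $\sum_i(\lambda_i+\mu_i)=1$, and call each request or ring an *event*. Write $S+l=S\cup\{l\}$ and $S-l=S\setminus\{l\}$. The least expected cost of the next $T$ events satisfies $V_0=0$ and
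$$V_{T+1}(S)=\sum_{l\notin S}w_l+\sum_l\lambda_lV_T(S+l)+\sum_l\mu_lV_T(S-l)\tag{2}$$
for $|S|\le B$. For $|S|=B+1$ we define $V_T(S)=\min_{u\in S}V_T(S-u)$.

Put
$$q_i=\frac{\lambda_i}{\lambda_i+\mu_i},\qquad m_i=\frac{w_i}{\lambda_i+\mu_i}.$$
If a lazy policy drops file $i$ at rate $e_i$, balancing entries and exits gives $\lambda_i(1-x_i)=\mu_ix_i+e_i$. Hence
$$x_i=q_i-\frac{e_i}{\lambda_i+\mu_i},\qquad w_i(1-x_i)=m_i(\mu_i+e_i).\tag{3}$$
Averages over a horizon $T$ satisfy (3) up to $O(1/T)$, uniformly over policies. In particular,
$$J^*\ge\sum_i\mu_im_i.\tag{4}$$

### B. The PC rule is not optimal

**Example 1.** Let $B=1$, $c_1=c_2=1$, $(\lambda_1,\mu_1)=(3,9)$ and $(\lambda_2,\mu_2)=(2,1)$, in unscaled time. If $i$ is always kept in preference to $j$, then $x_i=q_i$ and $\lambda_j(1-x_i-x_j)=(\mu_j+\lambda_i)x_j$. This gives:

| File kept | $x_1$ | $x_2$ | Cost |
|---|---|---|---|
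| 1 (PC rule) | $1/4$ | $1/4$ | $15/4=3.75$ |
| 2 | $1/14$ | $2/3$ | $145/42\approx3.45$ |

Thus [1, Theorem 2] fails for all long horizons. Its proof treats the departing file as the same in the two caches being compared, although it may be a file in which they differ.

**Theorem 1.** *In the fixed-retention model, the PC rule has cost at most $2J^*$. For every $B$, the constant 2 is best possible.*

*Proof.* See Appendix A.

### C. When a ranking is optimal

The quantity $m_i$ bounds the value of holding file $i$.

**Lemma 1.** *For all $T$, all $|S|\le B$ and all $i\notin S$, we have $0\le V_T(S)-V_T(S+i)\le m_i$.*

**Definition 1.** File $i$ *outranks* file $j$ if $V_T(S+i)\le V_T(S+j)$ for every library containing both files, all $B$ and $T$, and every $S$ with $|S|<B$ and $i,j\notin S$.

**Theorem 2.** *In the fixed-retention model:*

*(a) File $i$ outranks file $j$ if*
$$\frac{w_i}{\max(\lambda_i,\lambda_j)+\max(\mu_i,\mu_j)}\ \ge\ \frac{w_j}{\lambda_j+\mu_j}.\tag{5}$$
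*If (5) holds for all $i<j$, the PC rule is therefore optimal for every horizon and cache size.*

*(b) If $i$ outranks $j$, then $w_i\ge w_j$ and $m_i\ge m_j$.*

*(c) The converse of (b) holds if $(\lambda_i-\lambda_j)(\mu_i-\mu_j)\ge0$ or $(\lambda_i-\lambda_j)(c_i-c_j)\ge0$.*

*Proof of Lemma 1 and Theorem 2.* See Appendix B.

For instance, the PC rule is optimal when $\lambda_i$, $c_i$ and $1/\mu_i$ are all nonincreasing in $i$. When $w$ and $m$ order two files in strictly opposite ways, neither outranks the other. Hence no score computed from a file's own parameters is optimal for all libraries and horizons.

## IV. Flash-aware Near-Optimal Eviction for Arbitrary Expiry Rates

We construct two policies and show that one of them is always near-optimal. Fix an integer $k\ge1$ and put
$$\gamma=1+1/k,\qquad b=\max(B-k,0),\qquad\theta=w_{b+1}.$$
We call $A=\{1,\dots,b\}$ the *core*. If $J^*$ is large compared with $\theta$, leaving $k$ slots free on average is cheap. Otherwise, a good policy rarely has many core files absent.

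### A. A blocking policy

This subsection applies to both models. In the fixed-retention model, let $\phi_i=0$ on $[0,q_i]$ and $\phi_i=\infty$ beyond $q_i$. In the joint model, let
$$\phi_i(x)=\lambda_i(1-x)\,f\!\left(\frac{x}{\lambda_i(1-x)}\right),\qquad 0\le x<1.$$
The latter is a perspective of $f$, so it is convex. It is also increasing and tends to infinity as $x\to1$. Define
$$L(C)=\min\Big\{\sum_i\big[w_i(1-x_i)+\phi_i(x_i)\big]:\ x\in[0,1)^M,\ \sum_ix_i\le C\Big\}.$$

**Lemma 2.** *For every policy of finite cost there is $x\in[0,1)^M$ with $\sum_ix_i\le B$ such that the policy's miss cost is at least $\sum_iw_i(1-x_i)$ and its damage rate is at least $\sum_i\phi_i(x_i)$. Moreover, $L(B)\le J^*$.*

**Lemma 3.** *The occupancies $y_i$ of a blocking policy with $C$ slots satisfy $y_i/(1-y_i)\le\rho_i$. If $\sum_iy_i\le C-k$, then also $\rho_i\le\gamma\,y_i/(1-y_i)$.*

Let $x$ attain $L(b)$. The policy BLOCK is the blocking policy with $B$ slots and loads $\rho_i=x_i/(1-x_i)$. In the fixed-retention model it uses $s_i=\rho_i\mu_i/\lambda_i\le1$. In the joint model it uses $s_i=1$ and the constant retention time $\rho_i/\lambda_i$. Files with $x_i=0$ are never written.

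**Lemma 4.** *In both models, BLOCK has cost at most $\gamma L(b)\le\gamma(J^*+k\theta)$.*

*Proof of Lemmas 2–4.* See Appendix C.

### B. A reduced Markov decision process

Put $K=(k+1)(2k^2+k)$. The *reduced MDP* has the states $S$ with $|S|\le B$ and $|A\setminus S|\le K$. A state is on the *boundary* if $|A\setminus S|=K$. Costs and transitions are those of (2), with three changes on the boundary:

1. A ring of a core file's clock leaves the state unchanged.
2. A request for a non-core file leaves the state unchanged. A miss is still charged.
3. Each step carries the extra charge $G=\sum_{i\in A}\mu_im_i$.

No transition leaves this state space. A state lacks at most $K$ core files and holds at most $K+k$ other files, so there are at most $(M+1)^{2K+k}$ states.

State $A$ is reached from any state if all non-core clocks ring and all core files are then requested. Fact 1 therefore applies. Let $\hat J$ be the optimal average cost.

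The policy TRACK runs an optimal policy of the reduced MDP on the actual events, starting from $\hat S=A$. It keeps a real cache $S\subseteq\hat S$. After a request for $i$, it updates $\hat S$ and sets $S\leftarrow(S+i)\cap\hat S$. After a ring of $i$, it updates $\hat S$ and sets $S\leftarrow S-i$.

**Lemma 5.** *TRACK has cost at most $\hat J$. If $J^*\le k^2\theta$, then $\hat J\le\gamma J^*$.*

*Proof.* See Appendix D.

### C. End-to-end policy design

**(I) Preprocessing.** Set $k=\lceil3/\epsilon\rceil$. Compute $L(b)$ and $\hat J$ by linear programming.

**(II) Run-time execution.** Run the lazy version of BLOCK if $\gamma L(b)\le\hat J$, and the lazy version of TRACK otherwise.

**Theorem 3.** *For every instance of the fixed-retention model and every $\epsilon\in(0,1]$, this policy uses $B$ slots and has cost at most $(1+\epsilon)J^*$. It is computed in time $M^{O(\epsilon^{-3})}\operatorname{poly}(I)$.*

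*Proof.* Its cost is at most $\min(\gamma L(b),\hat J)$. This is at most $\gamma^2J^*$ by Lemma 4 if $J^*\ge k^2\theta$, and at most $\gamma J^*$ by Lemma 5 otherwise. Finally, $\gamma^2\le1+\epsilon$ and $K=O(k^3)$. ∎

## V. Flash-aware Joint Optimization of Retention and Eviction

We now turn to the joint model. Its state includes the remaining retention time of every stored file, so the reduced MDP no longer applies.

### A. Minimizing delay plus damage

Let $\kappa=\max_ic_i/\min_ic_i$.

**Theorem 4.** *For every instance of the joint model and every $\epsilon\in(0,1]$, a policy with $B$ slots and cost at most $(1+\epsilon)J^*$ can be computed in time*
$$M^{\operatorname{poly}(n/\epsilon)\,(1+\log\kappa)}\operatorname{poly}(I).$$

*Proof.* See Appendix E.

The policy is either BLOCK or a policy that splits the library in three. Files with large $w_i$ receive private slots, and files with small $w_i$ are never written. The other files share the remaining slots. After rounding they fall into few types, and they are managed by an MDP that records only counts.

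### B. Meeting a delay constraint with spare slots

The retention problem of [1, Definition 2] minimizes damage subject to a bound $\Delta$ on average delay. With a few spare slots, constant retention times nearly solve it, whatever the delays and the cache size. We measure delay and damage per unit time.

**Theorem 5.** *In the joint model, suppose a policy $\pi$ with $B$ slots has delay at most $\Delta$ and damage $D<\infty$. For every integer $k\ge1$ there is a blocking policy with $B+k$ slots and one constant retention time per file whose delay is at most $\Delta$ and whose damage is at most*
$$(1+1/k)^{n-1}D.$$
*It is defined by two convex programs that do not depend on $\pi$. If $f(R)=R^n$ and each write of $\pi$ draws a fresh exponential retention time, the damage bound improves by a factor $n!$.*

*Proof.* See Appendix F.

For example, take $f(R)=R^2$ and ten spare slots. The damage is then at most 55% of that of any $B$-slot policy with exponential retention times and the same delay bound.

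## VI. Conclusions

Expiry breaks the optimality of the PC rule, by a factor of up to 2. Condition (5) restores exact optimality. Without it, the optimal average cost can still be approached within $1+\epsilon$, and the same holds when retention times are optimized too.

The exponents in Theorems 3 and 4 are large, so these theorems establish tractability for fixed parameters and do not yet give practical algorithms. We leave open the complexity of exact optimization, the removal of $\kappa$ from the exponent in Theorem 4, and correlated requests.

## Appendix A: Proof of Theorem 1

The PC rule never drops any of the files $1,\dots,B$. By (3), its cost is at most $\sum_{i\le B}\mu_im_i+\sum_{i>B}w_i$. This is at most $2J^*$ by (4) and (1).

For the lower bound, take a small $\eta>0$ and the following $B+1$ files, in unscaled time:

- $B-1$ padding files with $(\lambda,\mu,w)=(1,\eta,2)$;
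- a file $u$ with $(\lambda,\mu,w)=(\eta^{-1},\eta^{-2},1+\eta)$;
- a file $v$ with $(\lambda,\mu,w)=(1,\eta,1)$.

The PC rule drops only $v$. Thus $u$ costs $w_u(1-q_u)=1$, and each padding file is absent for a fraction at most $\eta$ of the time.

The cache consists of $v$ and all padding files for a fraction at least $x_v-(B-1)\eta$ of the time. In that state $v$ is dropped at rate $1/\eta$. Since $e_v\le\lambda_v=1$, we get $x_v\le B\eta$. The rule therefore costs at least $2-B\eta$.

Always dropping $u$ costs at most $(1+\eta)+\eta+2(B-1)\eta=1+2B\eta$. Let $\eta\to0$. ∎

## Appendix B: Proofs of Lemma 1 and Theorem 2

**Lemma 1.** We use induction on $T$; the case $T=0$ is trivial.

Let $|S|<B$, and subtract (2) at $S+i$ from (2) at $S$. The immediate costs differ by $w_i$. An event of file $i$ leads to the same state in both cases. Every other event gives a difference in $[0,m_i]$ by induction. Hence
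$$0\le V_{T+1}(S)-V_{T+1}(S+i)\le w_i+(1-\lambda_i-\mu_i)m_i=m_i.$$

Now let $|S|=B$ and write $V=V_{T+1}$. Dropping $i$ shows that $V(S+i)\le V(S)$. Choose $u$ with $V(S+i)=V(S+i-u)$. If $u=i$, the difference is zero. Otherwise the case just proved gives
$$V(S)\le V(S-u)\le V(S-u+i)+m_i=V(S+i)+m_i.\qquad∎$$

**Theorem 2(a).** For $|S|\le B$ and $i,j\notin S$, put $d_T(S)=V_T(S+j)-V_T(S+i)$. We prove $d_T\ge0$ by induction, starting from $d_0=0$.

Let $|S|<B$, and put
$$\alpha=V_T(S)-V_T(S+j),\qquad\beta=V_T(S+i)-V_T(S+i+j).$$
Both lie in $[0,m_j]$ by Lemma 1. In (2), events of files other than $i$ and $j$ contribute nonnegative terms to $d_{T+1}(S)$. The remaining terms give
$$\begin{aligned}d_{T+1}(S)&\ge w_i-w_j-\lambda_i\beta+\lambda_j\big(\beta+d_T(S)\big)-\mu_i\alpha+\mu_j\big(\alpha+d_T(S)\big)\\&\ge w_i-w_j-m_j\big[(\lambda_i-\lambda_j)^++(\mu_i-\mu_j)^+\big]\\&=w_i-m_j\big[\max(\lambda_i,\lambda_j)+\max(\mu_i,\mu_j)\big].\end{aligned}$$
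This is nonnegative by (5).

Now let $|S|=B$, write $V=V_{T+1}$, and choose $u$ with $V(S+j)=V(S+j-u)$. If $u=j$, then $V(S+j)=V(S)\ge V(S+i)$. Otherwise $V(S-u+j)\ge V(S-u+i)\ge V(S+i)$.

If (5) holds for all $i<j$, dropping the largest index thus attains the minimum in every overflow state.

**Theorem 2(b).** Taking $T=1$ gives $w_i\ge w_j$.

Suppose $m_i<m_j$. Take $B=2$ and the library $\{i,j,z\}$, where $\lambda_z=\eta$ and $\mu_z=1/\eta$ in unscaled time. Choose $c_z$ so that $m_z=m_j$. The following estimates are uniform over lazy policies.

Let $P$ be the fraction of time with contents $\{i,j\}$. Since $x_z\le q_z\le\eta^2$, the total drop rate is $\eta P+O(\eta^2)$. By (3), both $q_i-x_i$ and $q_j-x_j$ are then $O(\eta)$.

An unlimited cache driven by the same events contains ours. It has occupancies $q_i$ and $q_j$, and it holds both files for a fraction $q_iq_j$ of the time. Therefore $P=q_iq_j+O(\eta)$, and the total drop rate is $\eta q_iq_j+O(\eta^2)$.

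Put $J_0=\sum_l\mu_lm_l$. By (3), always dropping $i$ costs $J_0+m_i\eta q_iq_j+O(\eta^2)$. A policy that never drops $i$ costs at least $J_0+m_j\eta q_iq_j-O(\eta^2)$.

Fix a small $\eta$ and then a large horizon. Every optimal policy must sometimes drop $i$. But if $i$ outranked $j$, dropping $j$ would always be at least as good as dropping $i$, so some optimal policy would never drop $i$. This is a contradiction.

**Theorem 2(c).** Assume $w_i\ge w_j$ and $m_i\ge m_j$. We check (5). If $\lambda_i\ge\lambda_j$ and $\mu_i\ge\mu_j$, it reads $m_i\ge m_j$. If $\lambda_i\le\lambda_j$ and $\mu_i\le\mu_j$, it reads $w_i\ge w_j$.

Otherwise $(\lambda_i-\lambda_j)(\mu_i-\mu_j)<0$, so $(\lambda_i-\lambda_j)(c_i-c_j)\ge0$ by hypothesis. Then $\lambda_i<\lambda_j$ would imply $w_i<w_j$. Hence $\lambda_i>\lambda_j$, $\mu_i<\mu_j$ and $c_i\ge c_j$. Now (5) reads $c_i\lambda_i/(\lambda_i+\mu_j)\ge c_j\lambda_j/(\lambda_j+\mu_j)$, which is true. ∎

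## Appendix C: Proofs of Lemmas 2–4

**Lemma 2.** Let $x_i$ be the occupancies over $[0,T]$. They sum to at most $B$, and the expected number of misses on $i$ is $T\lambda_i(1-x_i)$. Let $T\nu$ be the expected number of writes of $i$, so that $\nu\le\lambda_i(1-x_i)$.

In the fixed-retention model each expiry needs a write. Hence $\mu_ix_i\le\nu$, which gives $x_i\le q_i$.

In the joint model, the retention times of the writes of $i$ have expected sum at least $Tx_i$. Apply Jensen's inequality to their expected counting measure, normalized by $T\nu$. The damage rate of $i$ is at least
$$\nu f(x_i/\nu)\ge\phi_i(x_i),\tag{6}$$
where the inequality holds because $\nu f(x_i/\nu)$ is nonincreasing in $\nu$. If $\nu=0$, then $x_i=0$ and the bound is trivial.

Let $T\to\infty$ along a sequence on which $x$ converges. Finite cost keeps each limit below 1. Both claims follow. ∎

**Lemma 3.** Let $\sigma_t$ be the $t$-th elementary symmetric polynomial in the loads other than $\rho_i$. Put $\beta=\sigma_C/\sum_{t\le C}\sigma_t$. Fact 2 gives
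$$\frac{y_i}{1-y_i}=\rho_i(1-\beta),$$
which proves the first claim. For the second we may assume $\rho_i>0$ and $\beta>0$.

Let $\Pr(Y=t)$ be proportional to $\sigma_{C-t}$ for $0\le t\le C$. By Newton's inequalities this law is log-concave, so its hazard rate is nondecreasing. Hence $\Pr(Y>t\mid Y\ge t)\le1-\beta$ for all $t\le C$.

Given that $i$ is absent, the number of free slots has the law of $Y$. Given that $i$ is stored, it has the law of $Y-1$ conditioned on $Y\ge1$. Both laws have mean at most $\sum_{t\ge1}(1-\beta)^t=(1-\beta)/\beta$.

The mean number of free slots is at least $k$. Therefore $k\le(1-\beta)/\beta$, that is, $1-\beta\ge1/\gamma$. ∎

**Lemma 4.** If $b=0$, BLOCK writes nothing and costs $L(0)$. Otherwise Lemma 3 gives $y_i\le x_i$, so $\sum_iy_i\le B-k$. Its second part then gives
$$\frac1{1-y_i}\ge1+\frac{\rho_i}{\gamma}\ge\frac1{\gamma(1-x_i)}.$$
In the joint model, file $i$ is written at rate $y_i/R_i$. Its damage rate is therefore at most $x_if(R_i)/R_i=\phi_i(x_i)$. In both models the cost is at most $\gamma L(b)$.

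Now take a minimizer for $L(B)$. Its core coordinates sum to at most $b$. We can therefore make it feasible for $L(b)$ by lowering non-core coordinates by at most $k$ in total. This adds at most $k\theta$ to the objective. Hence $L(b)\le L(B)+k\theta\le J^*+k\theta$. ∎

## Appendix D: Proof of Lemma 5

**The cost of TRACK.** Let $\tau$ be the fraction of time that $\hat S$ spends on the boundary. After its first event, a file $i$ can lie in $\hat S\setminus S$ only if its latest event was a ring that the reduced MDP ignored.

Such rings occur only for core files, at rate $\mu_i\tau$. The mean time to the next event of $i$ is $1/(\lambda_i+\mu_i)$. The miss cost of $S$ thus exceeds that of $\hat S$ by at most
$$\sum_{i\in A}\frac{w_i\mu_i\tau}{\lambda_i+\mu_i}=G\tau.$$
This is the boundary charge already included in $\hat J$.

**The bound on $\hat J$.** In the original MDP, the empty cache is always reachable and has a self-loop. By Fact 1, $h=\lim_T(V_T-TJ^*)$ exists and satisfies
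$$h(S)+J^*=\sum_{l\notin S}w_l+\sum_l\lambda_lh(S+l)+\sum_l\mu_lh(S-l).$$
Lemma 1 passes to the limit, so it also holds for $h$.

In the reduced MDP, resolve each overflow by minimizing $h$. Let $J'$ be the average cost of this policy and $\tau'$ its stationary probability of the boundary.

Off the boundary, the one-step cost plus the expected next value of $h$ equals $h(S)+J^*$. On the boundary, the three changes affect this sum as follows.

1. Ignoring a core ring replaces $h(S-l)$ by $h(S)$, which is no larger.
2. Ignoring requests for a non-core file $l$ adds at most $\lambda_lm_l\le w_l$. By (1), these terms sum to at most $k\theta+J^*$.
3. The extra charge is $G\le J^*$, by (4).

Taking stationary expectations cancels $h$ and gives
$$J'\le J^*+\tau'(2J^*+k\theta).$$
A boundary state lacks $K$ core files, so $J'\ge\tau'K\theta$. If $J^*\le k^2\theta$, it follows that
$$J'\le J^*+\frac{2k^2+k}{K}\,J'=J^*+\frac{J'}{k+1}.$$
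Hence $\hat J\le J'\le\gamma J^*$. ∎

## Appendix E: Proof of Theorem 4

Let $k\ge2$. If $J^*\ge k^2\theta$, Lemma 4 gives $\gamma L(b)\le\gamma^2J^*$, and BLOCK suffices. In Steps 1–5 we assume $J^*<k^2\theta$.

Take a nearly optimal policy and restart it independently, from an empty cache, after each period of a sufficiently large fixed length. This gives a policy $\pi$ with cost $g\le\gamma J^*$ and $g<k^2\theta$. All its long-run averages exist by the renewal-reward theorem. Its occupancies satisfy
$$\sum_iw_i(1-x_i)\le g.\tag{7}$$

**Step 1: Light and heavy files.** Call file $i$ *light* if $w_i<g/k^3$. Light files are outside the core, because $g/k^3<\theta$. By (7), the non-core occupancies sum to at most
$$B-\sum_{i\le b}x_i\le k+g/\theta\le2k^2.$$
Never writing light files therefore adds at most $2g/k$ to their cost. By (1), the number $M_2$ of non-light files is at most $B+k^3$.

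Consider the thresholds $2^tg$ for $t=1,\dots,k^4$. Those not exceeding a given $w_i$ sum to at most $2w_i$. By (7) and averaging over $t$, some threshold $\Lambda$ satisfies
$$\Lambda\sum_{i:\,w_i\ge\Lambda}(1-x_i)\le\frac{2g}{k^4}.\tag{8}$$
Call file $i$ *heavy* if $w_i\ge\Lambda$. Since $w_{B+1}\le g<\Lambda$, the number $M_1$ of heavy files is at most $B$.

Give each heavy file a private slot. With the constant retention time $x/(\lambda_i(1-x))$, it has occupancy $x$ and cost $w_i(1-x)+\phi_i(x)$. Choose $x$ to minimize this. By (6), the result is at most the file's cost under $\pi$.

Call all other files *medium*. Their values $w_i$ lie within a factor $Q=2^{k^4}k^3$ of one another. Let $g_{\rm med}$ be their cost under $\pi$.

**Step 2: Fitting the medium files into $B-M_1$ slots.** Say that $\pi$ is *overfull* when it stores more than $B-M_1$ medium files. Some heavy file is then absent. By (8), the overfull fraction of time satisfies
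$$\tau\le\frac{2g}{k^4\Lambda}\le k^{-4}.$$
When $\pi$ is overfull, fewer than $M_2-B\le k^3$ medium files are absent. Misses on medium files during these periods therefore cost at most $k^3\Lambda\tau\le2g/k$ per unit time.

We cut these periods out of time. Simulate $\pi$ on the whole library, generating the light and heavy requests privately.

- While the simulation is not overfull, its clock runs with real time and it receives the true medium requests.
- When it becomes overfull, advance it instantaneously, on private requests for all files, until it is no longer overfull. This happens by the next restart.

The switches occur at stopping times, so the simulation sees Poisson requests and has the law of $\pi$.

After each update, including any instantaneous advance, evict the real copies whose simulated copies have left. If the update was a real miss on a medium file that the simulation now holds, write that file with the retention time of the simulated copy. This uses at most $B-M_1$ slots.

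Simulated time runs at least as fast as real time, so a real copy cannot expire before its simulated copy leaves. Each simulated write thus causes at most one real write, with the same damage.

A real miss is either a simulated miss as well, or the first real request for a copy written during an instantaneous advance. We charge a miss of the second kind to the private miss that created that copy. By the renewal-reward theorem, the medium files cost at most
$$\frac{g_{\rm med}+2g/k}{1-\tau}$$
per unit of real time. The three groups together cost at most $(1+4/k)g/(1-k^{-4})$.

**Step 3: Rounding the medium files.** Round each $c_i$ up, and each $\lambda_i$ down, to a power of $\gamma$. Denote the rounded rates by $\lambda_i^-$.

A policy for the rounded instance runs on the true one if we hide a random fraction of the requests from it. Its cache process is unchanged, so its cost grows by a factor at most $\gamma$.

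Conversely, hiding requests turns a policy for the rates $\lambda_i$ into one for the rates $\gamma\lambda_i^-\in[\lambda_i,\gamma\lambda_i]$. Slowing time by the factor $\gamma$ then gives a policy for the rates $\lambda_i^-$, and multiplies the damage of each write by at most $\gamma^n$. Including the rounding of delays, the cost grows by at most $\gamma^{n+2}$.

A *type* is a pair of rounded delay and rounded rate. There are $O(k(1+\log\kappa))$ rounded delays. For each of them there are $O(k\log Q)=O(k^5)$ rounded rates.

**Step 4: Rounding the retention times.** For each rounded delay $c$, choose rationals $R_-<R_+$ with
$$f(R_-)\le c/k,\qquad f(R_+)\ge kc,\qquad R_+/R_-\le4k^2.$$
They exist because $f(R)/R$ is increasing, and bisection finds them.

We modify a given policy three times. Each modification simulates the previous policy and evicts a real copy when the simulated copy leaves, so the capacity is respected.

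*Long times.* Replace a write with $R>R_+$ by pieces. The first piece has length $R_+$. If a piece expires and the file is requested while the simulated copy remains, write it for the smaller of $R_+$ and that copy's remaining time.

The pieces have total length at most $R$, so their total damage is at most $f(R)$. The extra misses cost at most
$$cR/R_+\le cf(R)/f(R_+)\le f(R)/k.$$
The cost grows by a factor at most $\gamma$.

*Short times.* Raise each $R<R_-$ to $R_-$. This adds at most $c/k$ to a miss of cost $c$, which is another factor $\gamma$.

*Exponential phases.* We use Erlang's method of stages. For $R\in[R_-,R_+]$, take $\bar R\in[\gamma R,\gamma^2R)$ from the grid $\{\gamma^tR_-\}$. Only $O(k\log k)$ grid points are needed. Write the file for a random time $X$, the sum of $N=n(k+1)^3$ independent exponential phases of mean $\bar R/N$.

Chebyshev's inequality gives
$$\Pr(X<R)\le(k+1)^2/N\le1/(k+1).$$
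Also $\mathbb E X^l=\bar R^l\prod_{t<l}(1+t/N)$, so $\mathbb Ef(X)\le\gamma^{3n}f(R)$.

If the real copy expires early, write it again with a fresh draw at the next request, provided the simulated copy remains. Each simulated write leads to at most $\gamma$ real writes in expectation, each with one miss. The cost grows by a factor at most $\gamma^{3n+1}$.

**Step 5: An MDP of counts.** Allow only the phase-type writes of Step 4, and charge $\mathbb Ef(X)$ for each. Files of the same type are interchangeable. The state therefore needs only the number of stored files with each triple (type, grid mean, current phase).

There are $\operatorname{poly}(n,k)(1+\log\kappa)$ triples. The numbers of states and actions are thus at most $M^{\operatorname{poly}(n,k)(1+\log\kappa)}$.

Uniformize this process, and allow any set of evictions at each event. A run of phase completions empties the cache under every policy, so Fact 1 gives an optimal stationary policy by linear programming. To execute it, draw all $N$ phases at the time of a write and use their sum as the retention time.

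The policy of Step 4 controls this same process, but it may evict between events. We check that this cannot beat the MDP optimum $J''$. Let $h$ solve the optimality equation with the state recorded before evictions. If $s'$ is obtained from $s$ by evictions, then $h(s')\ge h(s)$, since every choice available from $s'$ is available from $s$. While the process remains in any state, the optimality equation shows that the cost rate plus the drift of $h$ is at least $J''$. Integrating, and using that $h$ is bounded, shows that every policy has cost at least $J''$.

Consequently $J''$ is at most $\gamma^{O(n)}$ times the cost of the medium policy of Step 2.

**The algorithm.** We do not need to know $\pi$ or $g$. Try every pair $0\le M_1\le M_2\le M$ with $M_1\le B$ and with either $M_1=M_2$ or $w_{M_1+1}\le Qw_{M_2}$. For each pair, solve the MDP of Step 5 for the files $M_1+1,\dots,M_2$ with $B-M_1$ slots. The resulting policy has cost at most
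$$\sum_{i\le M_1}\min_x\big[w_i(1-x)+\phi_i(x)\big]+\gamma J''+\sum_{i>M_2}w_i.$$
Compare these bounds with the bound $\gamma L(b)$ for BLOCK, and return the policy with the smallest one. The separable convex minimizations can be solved in polynomial time to relative accuracy $1/k$, which loses one more factor $\gamma$.

Whether or not $J^*\ge k^2\theta$, one of the bounds is at most $\gamma^{O(n)}J^*$. Taking $k$ to be a sufficiently large multiple of $n/\epsilon$ proves the theorem. ∎

## Appendix F: Proof of Theorem 5

Let $x\in[0,1)^M$ minimize $\sum_i\phi_i(x_i)$ subject to
$$\sum_iw_i(1-x_i)\le\Delta,\qquad\sum_ix_i\le B.$$
By Lemma 2 this program is feasible, and its value is at most $D$. Files with $x_i=0$ are never written, and we omit them.

Put $C=B+k$. The vector $x$ lies in the interior of $\{z:0\le z_i\le1,\ \sum_iz_i\le C\}$, which is the convex hull of the indicator vectors of sets of size at most $C$. Hence the convex function
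$$t\mapsto\log\sum_{|S|\le C}\exp\Big(\sum_{i\in S}t_i\Big)-\sum_it_ix_i$$
tends to infinity as $\|t\|\to\infty$, and it has a minimizer $t$.

Use the blocking policy with $s_i=1$ and constant retention times $R_i=e^{t_i}/\lambda_i$. The gradient vanishes at $t$, so by Fact 2 the occupancies of this policy are exactly $x_i$. Its delay is therefore at most $\Delta$.

Lemma 3 gives $R_i\le\gamma x_i/(\lambda_i(1-x_i))$. The damage rate is thus
$$\sum_ix_i\frac{f(R_i)}{R_i}\le\gamma^{n-1}\sum_i\phi_i(x_i)\le\gamma^{n-1}D.$$

Finally, suppose $f(R)=R^n$ and $\pi$ uses exponential retention times. A write with chosen mean $\bar R$ has expected damage $n!\,f(\bar R)$ and expected storage time at most $\bar R$. Applying (6) to the chosen means shows that the first program has value at most $D/n!$. ∎
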